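# Freezing the Target: A Short Proof of the Szepesvári–Littman Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many reinforcement-learning algorithms move their estimate toward a target computed from that same estimate. A theorem of Szepesvári and Littman gives conditions under which such an algorithm converges whenever it would converge with the target computed from the true solution. We prove the theorem in its full generality in three short steps, using no auxiliary lemma. The idea is to copy the algorithm's state at a late time and continue the copy with its target frozen at the solution. The copy converges, and its distance from the algorithm is bounded by a running maximum of errors in which the learning rates do not appear. The proof needs neither rescaling nor an induction over epochs. It also carries over to arbitrary metric spaces and applies directly to risk-sensitive Q-learning.

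## 1 INTRODUCTION

Solving a discounted sequential decision problem usually means finding the fixed point $V^*$ of a dynamic-programming operator $T$. A learning agent faces two obstacles. It sees only samples of $T$, often at one state at a time, and it must apply these samples to an estimate that is still wrong. Szepesvári and Littman [9, Theorem 3.1] showed that, under four conditions, only the first obstacle needs to be analyzed. They applied the result to Q-learning, Markov games and model-based methods.

The original proof bounds the error by a perturbed recursion with one component per state, and treats that recursion with three lemmas and a further cited result. We give a proof in which this recursion never has to be solved.

The rest of this section fixes the setting. Section 2 states the theorem and contains the entire proof. Section 3 draws further consequences from the same argument, and Section 4 compares it with earlier work. Appendix A has two examples concerning the hypotheses.

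### 1.1 RANDOMIZED APPROXIMATIONS

Let $X$ be any nonempty set, and let $\mathbf{B}(X)$ be the space of bounded real functions on $X$, with norm $\|V\|=\sup_x|V(x)|$. A learning algorithm is described by random operators $T_t:\mathbf{B}(X)\times\mathbf{B}(X)\to\mathbf{B}(X)$, $t\ge 0$. In $T_t(U,V)$, the function $U$ is the table being updated, and $V$ is the function from which the target is computed. The algorithm uses its current estimate in both roles.

As in [9], the operators $T_t$ *approximate $T$ at $V$* if the sequence $U_{t+1}=T_t(U_t,V)$, started from an arbitrary $U_0\in\mathbf{B}(X)$, satisfies $\|U_t-TV\|\to0$ with probability one.

### 1.2 AN EXAMPLE

In Q-learning [15], the tables are indexed by state-action pairs. Given the experience $\langle x_t,a_t,y_t,r_t\rangle$, the table $T_t(Q',Q)$ agrees with $Q'$ except at $(x_t,a_t)$, where it equals

$$(1-\alpha_t)\,Q'(x_t,a_t)+\alpha_t\Big(r_t+\gamma\max_b Q(y_t,b)\Big).$$

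If $Q$ is held fixed, each entry is simply a running average of samples. The functions $G_t$ and $F_t$ of the next section equal $1-\alpha_t$ and $\gamma\alpha_t$ at the updated pair, and $1$ and $0$ elsewhere.

## 2 THE CONVERGENCE THEOREM

### 2.1 STATEMENT AND PROOF

**THEOREM 2.1** (Szepesvári and Littman [9]) *Let $V^*$ be a fixed point of a mapping $T:\mathbf{B}(X)\to\mathbf{B}(X)$, and suppose that the operators $T_t$ approximate $T$ at $V^*$. Suppose there are functions $F_t,G_t:X\to[0,1]$, possibly random, for which the following hold with probability one:*

1. *for all $U,U'\in\mathbf{B}(X)$ and $x\in X$,*
$$|T_t(U,V^*)(x)-T_t(U',V^*)(x)|\le G_t(x)\,|U(x)-U'(x)|;$$

2. *for all $U,V\in\mathbf{B}(X)$ and $x\in X$,*
$$|T_t(U,V)(x)-T_t(U,V^*)(x)|\le F_t(x)\,\|V-V^*\|;$$

3. *for every $k>0$, $\big\|\prod_{t=k}^{n}G_t\big\|\to0$ as $n\to\infty$;*

4. *there are $0\le\gamma<1$ and $t_0\ge0$ such that $F_t(x)\le\gamma(1-G_t(x))$ for all $x\in X$ and $t\ge t_0$.*

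*Then, for any $V_0\in\mathbf{B}(X)$, the sequence $V_{t+1}=T_t(V_t,V_t)$ satisfies $\|V_t-V^*\|\to0$ with probability one.*

Proof: Choose any $U_0$ and let $U_{t+1}=T_t(U_t,V^*)$. Fix a sample path on which $\|U_t-V^*\|\to0$ and Conditions (1)–(4) hold, and write $e_t=\|V_t-V^*\|$. For a time $k>t_0$, define the *run frozen at $k$* by

$$W_k=V_k,\qquad W_{t+1}=T_t(W_t,V^*)\quad(t\ge k).$$

*Step 1: the frozen run converges.* By Conditions (1) and (3),

$$\|W_n-U_n\|\le\Big\|\prod_{t=k}^{n-1}G_t\Big\|\,\|W_k-U_k\|\to0,$$

so $\|W_n-V^*\|\to0$.

*Step 2: the algorithm stays near the frozen run.* For $t\ge k$, Conditions (2), (4) and (1) give, at every state,

$$\begin{aligned}
|V_{t+1}-W_{t+1}|&\le|T_t(V_t,V_t)-T_t(V_t,V^*)|+|T_t(V_t,V^*)-T_t(W_t,V^*)|\\
&\le(1-G_t)\,\gamma e_t+G_t\,\|V_t-W_t\|\\
&\le\max\big(\gamma e_t,\ \|V_t-W_t\|\big).
\end{aligned}$$

The distance $\|V_t-W_t\|$ is zero at $t=k$, so at time $n\ge k$ it is at most $\gamma\max_{k\le t\le n}e_t$. Hence

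$$e_n\le\|W_n-V^*\|+\gamma\max_{k\le t\le n}e_t.\tag{1}$$

*Step 3: the error vanishes.* Whenever $e_n$ is the largest of $e_k,\dots,e_n$, Inequality (1) gives $e_n\le\|W_n-V^*\|/(1-\gamma)$. These record values are bounded by Step 1, so the whole sequence is bounded and $L=\limsup_n e_n$ is finite. Letting $n\to\infty$ in Inequality (1) gives $L\le\gamma\sup_{t\ge k}e_t$. Letting $k\to\infty$ gives $L\le\gamma L$, and so $L=0$. Q.E.D.

### 2.2 DISCUSSION

The simplification comes from the choice $W_k=V_k$. The difference $V_t-U_t$ studied in [9] mixes two effects. One is an initial discrepancy, which each state forgets at its own speed. The other is the error fed back through the target, which couples all the states.

The frozen run separates these effects. The difference $W_t-U_t$ involves no feedback, so a plain product bounds it. The difference $V_t-W_t$ starts at zero, so it has nothing to forget, and we can afford to replace a weighted average by a maximum. That replacement removes both the states and the weights $G_t$.

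The proof uses probability only to select the sample path. Thus $\gamma$ and $t_0$ may be random, and the approximation property is needed for just one initial function $U_0$. The dependence of $W_k$ on the past causes no difficulty, because Step 1 is deterministic. Neither finiteness of $X$ nor a uniform bound on the iterates is assumed.

Condition (4) is stated in [9] for all sufficiently large $t$. We have named the threshold $t_0$. It is common to all states, as it is in the original proof, and Appendix A shows that the theorem would be false otherwise.

## 3 APPLICATIONS

Theorem 2.1 can be used exactly as in [9]. This section records what else the proof gives. None of it is needed for Section 2.

### 3.1 METRIC SPACES

Steps 2 and 3 depend on a single inequality between distances, so they need no coordinates and no linear structure.

**THEOREM 3.1** *Let $(S,d)$ be a metric space, $V^*\in S$, $0\le\gamma<1$ and $0\le\kappa<\infty$. Suppose that the maps $T_t:S\times S\to S$ satisfy*

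$$d\big(T_t(V,V),\,T_t(W,V^*)\big)\le\max\big(\gamma\,d(V,V^*),\ d(V,W)\big)\tag{2}$$

*for all $V,W\in S$ and $t\ge t_0$. Let $V_{t+1}=T_t(V_t,V_t)$. If, for every $k>t_0$, the run frozen at $k$ satisfies $\limsup_n d(W_n,V^*)\le\kappa$, then*

$$\limsup_{n\to\infty}d(V_n,V^*)\le\frac{\kappa}{1-\gamma}.$$

Proof: Write $e_t=d(V_t,V^*)$. Since $W_k=V_k$, Inequality (2) gives $d(V_n,W_n)\le\gamma\max_{k\le t\le n}e_t$, and therefore

$$e_n\le d(W_n,V^*)+\gamma\max_{k\le t\le n}e_t.$$

The first term on the right is bounded, so $L=\limsup_n e_n$ is finite as in Step 3. Letting $n\to\infty$ and then $k\to\infty$ yields $L\le\kappa+\gamma L$. Q.E.D.

### 3.2 INEXACT APPROXIMATION

Szita, Takács and Lőrincz [11] keep Conditions (1)–(4) but assume only that $\limsup_t\|U_t-V^*\|\le\kappa$ with probability one. In this setting Step 1 still shows that $\|W_n-U_n\|\to0$, and the computation in Step 2 verifies Inequality (2). Theorem 3.1 then gives

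$$\limsup_{t\to\infty}\|V_t-V^*\|\le\frac{\kappa}{1-\gamma}$$

with probability one. This is half the bound obtained from their Lemma C.1. It is attained by the one-state example $V^*=0$, $T_t(U,V)=\kappa+\gamma V$.

### 3.3 RISK-SENSITIVE MODELS

Consider a model with finite state set $X$, finite action set $A$, transition probabilities $P$, rewards $R$ and discount factor $0\le\gamma<1$. Call a transition $(x,a,y)$ *possible* if $P(x,a,y)>0$. Under Heger's worst-case criterion [4], the optimal Q function satisfies

$$Q^*(x,a)=\min_{y:P(x,a,y)>0}\Big(R(x,a,y)+\gamma\max_bQ^*(y,b)\Big).$$

His learning rule is $Q_{t+1}=T_t(Q_t,Q_t)$, where $T_t(Q',Q)$ agrees with $Q'$ except that

$$T_t(Q',Q)(x_t,a_t)=\min\Big(Q'(x_t,a_t),\ r_t+\gamma\max_bQ(y_t,b)\Big).$$

This rule does not fit Conditions (1)–(4) directly. Appendix G of [9] therefore introduces artificial operators that discard some updates, and it modifies the main proof to allow random rewards. Inequality (2), in contrast, holds for the rule as it stands.

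**THEOREM 3.2** *Let $Q_0\ge Q^*$. Suppose that the following hold with probability one:*

- *only possible transitions occur, and $r_t\ge R(x_t,a_t,y_t)$ for all $t$;*
- *every possible transition $(x,a,y)$ occurs infinitely often, and $\liminf r_t=R(x,a,y)$ along its occurrences.*

*Then $Q_t\to Q^*$ with probability one.*

Proof: Inequality (2) follows from $|\min(p,q)-\min(p',q')|\le\max(|p-p'|,|q-q'|)$ together with $|\max_bQ(y,b)-\max_bQ^*(y,b)|\le\|Q-Q^*\|$.

If $Q\ge Q^*$, then $r_t+\gamma\max_bQ(y_t,b)\ge Q^*(x_t,a_t)$. By induction, $Q_k\ge Q^*$ for all $k$.

In the run frozen at $k$, entry $(x,a)$ is the running minimum of $Q_k(x,a)$ and the numbers $r_t+\gamma\max_bQ^*(y_t,b)$ observed at visits to $(x,a)$ from time $k$ on. The infimum of these numbers is $Q^*(x,a)$. Each of the finitely many entries thus converges to its optimal value, and Theorem 3.1 applies with $\kappa=0$. Q.E.D.

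The assumption $r_t\ge R(x_t,a_t,y_t)$ is automatic for deterministic rewards. It is not listed in [9, Theorem 13], but Appendix A shows that it cannot simply be dropped.

## 4 CONCLUSIONS

We close by comparing the argument with earlier proofs and identifying what it borrows from them.

### 4.1 RELATED WORK

Theorem 2.1, the sequence $U_t$, and the triangle inequality that opens Step 2 are due to Szepesvári and Littman [9]; see also [8, 10]. Building on Jaakkola, Jordan and Singh [5], they study $\delta_t=|V_t-U_t|$ through the recursion

$$\delta_{t+1}(x)\le G_t(x)\delta_t(x)+F_t(x)\big(\|\delta_t\|+\|U_t-V^*\|\big).\tag{3}$$

Lemma 10 of [9] handles the unperturbed recursion by induction over epochs, keeping track of a probability for each epoch. Lemma 11 shows that a homogeneous process may be kept bounded by rescaling. Lemma 12 checks two insensitivity properties, invokes an outside averaging lemma, and repeats the induction for the rescaled process. Section 2 uses none of these constructions.

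The shortest earlier route to the full theorem that we know goes through Lemma C.1 of Szita, Takács and Lőrincz [11]. That lemma treats Recursion (3) with a constant perturbation $h$ and gives the asymptotic bound $(1+\gamma)h/(1-\gamma)$, after which one can let $h\to0$. This avoids rescaling, but it still analyzes the coupled recursion in the manner of Lemma 10, with a sequence of auxiliary probabilities. Even if that analysis is carried out path by path, it must follow the decay at each state and the feedback between states together. The frozen run removes that task.

The ingredients of our proof have precedents. Tsitsiklis [13] and Bertsekas and Tsitsiklis [1] restart a noise recursion at late times. They work with finitely many coordinates and additive noise, prove boundedness by a separate scaling argument, and then pass through a sequence of shrinking bounds. Starting a comparison trajectory at the current iterate is standard in the ODE method [2].

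Regehr and Ayoub [7] obtain a bound of the same shape as Inequality (1) for Q-learning in finite MDPs. They derive it from the action-replay process of [15] and use an a priori bound on the values. Wainwright [14] gives a deterministic comparison with a fixed-target noise process, for monotone operators and a step size shared by all coordinates.

Step 3 is the familiar small-gain argument of control theory, as in Jiang, Teel and Praly [6] and Teel [12]. Chen and Nurdin [3] give time-varying discrete-time theorems of this kind, with bounds in maximum form.

Our contribution is to start the fixed-target process at $V_k$ and to observe that Conditions (1), (2) and (4) then act through the single Inequality (2). We have not found this proof in the literature.

### 4.2 FUTURE WORK

Replacing an average by a maximum costs nothing in the limit, but it discards information about speed. It would be useful to know how much of the known finite-time theory can be recovered by choosing the freezing times well. The case $\gamma=1$ needs another idea, since both parts of Step 3 use $\gamma<1$.

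### 4.3 CONCLUSION

The Szepesvári–Littman theorem follows from two facts about a run whose target is frozen at $V^*$. The run converges, and the algorithm never strays from it by more than $\gamma$ times the algorithm's largest error since the freezing time.

## A TWO EXAMPLES CONCERNING THE HYPOTHESES

*The threshold in Condition (4) cannot depend on the state.* Let $X=\{0,1,2,\dots\}$, $T=0$ and $V^*=0$. Put $G_t=0$, let $F_t(x)$ be $1$ for $t\le x$ and $0$ otherwise, and define $T_t(U,V)(x)=F_t(x)V(x)$. These operators approximate $T$ at $V^*$ and satisfy Conditions (1)–(3). For each $x$, the inequality in Condition (4) holds once $t>x$. However, $V_0=1$ gives $V_t(t)=1$ for every $t$, so the convergence is not uniform.

*The lower bound on rewards in Theorem 3.2 cannot be dropped.* Take one state and one action, with $\gamma=0$, $R=0$ and $Q_0=Q^*=0$. Let $r_0=-1$ and $r_t=0$ for $t\ge1$. Then $\liminf r_t=R$, but $Q_t=-1$ for all $t\ge1$.
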